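# The Price of Independent Sampling for Federated LoRA in Heterogeneous Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated LoRA can accommodate heterogeneous devices by letting each client train a random sketch of the adapter and join each round independently. Independent sampling is known to be minimax optimal when the cost of a round is its number of participants. Wall-clock time, however, depends on stragglers and shared bandwidth. In this paper, we compare the best independent sampling with the best arbitrarily correlated unbiased sampling in worst-case convergence time. Let $\kappa$ be one plus the largest ratio of a client's gradient variance to its squared gradient bound. We prove that the largest slowdown caused by independence is exactly $\kappa$ when $\kappa\ge5$, and lies between $\kappa$ and $\kappa+4/3$ for every $\kappa>1$. Sketching $k$ out of $\gamma$ LoRA components by itself gives $\kappa=\gamma/k$. For $N$ clients with equal data sizes and gradient statistics, the largest slowdown is $\Theta(\min\{\kappa,\sqrt N\})$. Finally, we show that a semidefinite program and one broadcast random number per round reduce the slowdown to a universal constant.

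**Index Terms**—Federated Learning, LoRA, Client Sampling, Price of Independence, Wireless Network.

## I. Introduction

Large language models are increasingly adapted with data held by mobile devices. Federated learning (FL) keeps these data local, and Low-Rank Adaptation (LoRA) [2] keeps the trained parameters few. Even so, devices differ widely in computing speed and share a limited uplink. The duration of fine-tuning therefore depends on who participates in each round and how much of the adapter they train.

Hou et al. [1] address both choices. Their clients train random sketches of the adapter [3] and participate independently, and their server divides the bandwidth so that all participants finish together. They optimize the sampling probabilities and sketch sizes for wall-clock time, taking independence as given. We ask how much time this restriction costs, even with the best probabilities.

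Two effects compete. Scheduling slow clients together lets them share one long round. It also makes their sampling errors add coherently, which increases the number of rounds. We show that the two effects nearly cancel for exact gradients, and that sketching removes this cancellation by a factor that can be determined exactly.

### A. Related Works

*1) Optimality of independent sampling:* Horváth and Richtárik [4] bound the covariance of a sampling by a diagonal matrix and identify independent sampling as optimal for the resulting variance bound. This argument underlies the FL samplers in [5], [6]. Aronow and Lopatto [7] prove that independent sampling is exactly minimax for bounded scalar outcomes, even among nonlinear unbiased estimators. These results constrain the expected number of participants, a cost that depends only on marginal probabilities. They do not cover a round time, which depends on who participates together.

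*2) Sampling for wall-clock time:* The methods in [8], [9] optimize fixed-size samples, and those in [1], [10] optimize independent samples. None bounds the loss against all unbiased designs. Tiers [11] and deadlines [12] are established ways to control stragglers, and the coupled-sum estimator of Rhee and Glynn [13] uses a random cost level in unbiased simulation. Our algorithm in Section VI builds on these ideas.

*3) Independent versus correlated distributions:* The correlation gap [14] compares distributions with equal marginals. Closest to our analysis, Caragiannis et al. [15] compare pairwise and mutual independence within a factor of $1.299$. Our elementary bound (13) is a second-moment comparison of this type. Here, however, the correlations are unrestricted, and the two designs are matched in variance rather than in marginals. The sharp constant also requires computation and communication to be analyzed jointly.

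### B. Our Contributions

- We show that every unbiased design can be replaced by an independent one with the same worst-case variance and at most $\kappa+4/3$ times the expected round time. For $\kappa\ge5$, the factor is $\kappa$ (Theorem 2).
- We prove that the factor $\kappa$ is unavoidable, and we determine the order of the loss for every network size, with both arbitrary and balanced data (Theorem 3). A two-sided convergence bound (Theorem 1) makes these statements about worst-case training time itself.
- We give a polynomial-size semidefinite program whose solution is within a factor of $2.74$ of the best correlated design (Theorem 4).

Our analysis covers one gradient step per round, fixed sketch sizes, and designs that are drawn afresh in each round without observing the gradients. It also allows a regularizer at the server, whose role is discussed in Remark 3.

## II. System Model

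### A. Federated LoRA with Sketching

Let $\mathcal N=\{1,\dots,N\}$ be the clients, with data fractions $a_n>0$ summing to one. The trainable parameter is a rank-$\gamma$ adapter $\mathbf X=[\mathbf B;\mathbf A]$. As in [1], [3], client $n$ draws a diagonal matrix $\mathbf S_n$ that equals $\gamma/k_n$ in $k_n$ uniformly chosen positions and zero elsewhere. Its loss is $F_n(\mathbf X)=\mathbb E\,\mathcal L(\mathbf W_0+\mathbf B\mathbf S_n\mathbf A)$, averaged over its data and its sketch. The objective is

$$F(\mathbf X)=F_0(\mathbf X)+\sum_{n}a_nF_n(\mathbf X),\tag{1}$$

where $F_0$ is a smooth term known to the server, such as weight decay. A participating client returns

$$g_n=\big[\nabla\mathcal L\,\mathbf A^T\mathbf S_n;\ \mathbf S_n\mathbf B^T\nabla\mathcal L\big].\tag{2}$$

### B. Unbiased Aggregation with Arbitrary Sampling

We describe sampling through random aggregation weights, as in [16]. A *design* $\mathcal P$ is the law of a participant set $\mathcal K\subseteq\mathcal N$ and real, square-integrable weights $\mathbf w$, such that $\mathbb Ew_n=1$ and $w_n=0$ for $n\notin\mathcal K$. In round $r$, the server makes a fresh draw from $\mathcal P$ and sets

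$$\mathbf X^{r+1}=\mathbf X^r-\eta\Big(\nabla F_0(\mathbf X^r)+\sum_na_nw_ng_n\Big).\tag{3}$$

This includes sampling with or without replacement, stratified sampling and tiered sampling. The *independent design* $\mathbf q\in(0,1]^N$ of [1] includes each client independently with probability $q_n$ and gives it weight $1/q_n$.

Write $\pi_n=\Pr(n\in\mathcal K)$, $\omega_n=\mathbb Ew_n^2$ and $\Sigma=\operatorname{Cov}(\mathbf w)$. The Cauchy–Schwarz inequality gives $\omega_n\pi_n\ge1$.

## III. Convergence Analysis

In this section, we state our assumptions and show that a single variance determines the number of rounds that a design needs.

### A. Assumptions

**Assumption 1.** $F$ is $L$-smooth and $F(\mathbf X^0)-\inf F\le\Delta$.

**Assumption 2.** Given the past, the $g_n$ are independent of each other and of $(\mathcal K,\mathbf w)$. They satisfy $\mathbb Eg_n=\nabla F_n$ and $\mathbb E\|g_n-\nabla F_n\|^2\le\sigma_n^2$.

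**Assumption 3.** $\|\nabla F_n\|\le G_n$ for every client $n$.

We take $G_n,\sigma_n>0$ and define

$$\kappa_n=1+\sigma_n^2/G_n^2,\qquad \kappa=\max_n\kappa_n,\qquad\rho=\kappa-1.$$

Assumption 3 is not listed in [1], but for a sketching client it follows from bounded variance.

**Lemma 1.** The gradient (2) satisfies $\mathbb E\|g_n-\nabla F_n\|^2\ge(\gamma/k_n-1)\|\nabla F_n\|^2$.

*Proof:* Let $g_n^{(j)}$ be the block for column $j$ of $\mathbf B$ and row $j$ of $\mathbf A$. It is nonzero with probability at most $k_n/\gamma$. Cauchy–Schwarz gives $\|\mathbb Eg_n^{(j)}\|^2\le(k_n/\gamma)\,\mathbb E\|g_n^{(j)}\|^2$. Sum over $j$. ∎

Thus the smallest valid $G_n$ gives $\kappa_n\ge\gamma/k_n$. Lemma 1 is an equality when $\nabla\mathcal L$ in (2) is deterministic, as it is for full-batch gradients at the usual initialization $\mathbf B=0$.

### B. Convergence Analysis

The worst-case variance of the update direction in (3) is

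$$V(\mathcal P)=\max_{\|y_n\|\le G_n}\mathbb E\Big\|\sum_na_n(w_n-1)y_n\Big\|^2+\sum_na_n^2\sigma_n^2\omega_n,\tag{4}$$

where it suffices to take $y_n\in\mathbb R^N$. For an independent design,

$$V(\mathbf q)=\sum_na_n^2\Big(\frac{G_n^2+\sigma_n^2}{q_n}-G_n^2\Big).\tag{5}$$

Let $R_\xi(\mathcal P)$ be the least $R$ for which some constant $\eta>0$ guarantees $\frac1R\sum_{r<R}\mathbb E\|\nabla F(\mathbf X^r)\|^2\le\xi$. The guarantee must hold for all functions and stochastic gradients, in every dimension, that satisfy Assumptions 1–3.

**Theorem 1.** For every design and every $0<\xi<L\Delta$,

$$\frac{(2L\Delta-3\xi)V(\mathcal P)}{\xi^2}\le R_\xi(\mathcal P)\le\Big\lceil\frac{2L\Delta(V(\mathcal P)+\xi)}{\xi^2}\Big\rceil.\tag{6}$$

*Proof:* The upper bound is the standard descent argument [17]. The lower bound, in the spirit of [18], combines a slowly decreasing coordinate with a noisy quadratic. Both are given in Appendix A. ∎

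**Remark 1.** Since $V\ge\sum_na_n^2\sigma_n^2>0$, we have $R_\xi=(1+O(\xi))\,2L\Delta V/\xi^2$ uniformly over all designs. Correlation between clients affects the first term of (4). It does not affect the second, which contains the sketching noise.

This suggests that sketching makes correlation more valuable, and raises our main question: *How much wall-clock time can be lost by requiring the clients to be sampled independently?*

## IV. Problem Formulation

### A. Adaptive Bandwidth Allocation

Client $n$ computes for time $\tau_n\ge0$ and needs time $t_n>0$ to upload over the entire bandwidth. Both may depend arbitrarily on $k_n$. With a bandwidth share $x_n$, it finishes at time $\tau_n+t_n/x_n$. Equalizing the finishing times [1], [8] gives the round time $T(\mathcal K)$, the unique solution of

$$\sum_{n\in\mathcal K}\frac{t_n}{T-\tau_n}=1,\qquad T>\max_{n\in\mathcal K}\tau_n.\tag{7}$$

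We set $T(\emptyset)=0$, and a maximum over the empty set is zero. The function $T$ is increasing in $\mathcal K$, and (7) implies

$$\max\Big\{\max_{n\in\mathcal K}(\tau_n+t_n),\ \sum_{n\in\mathcal K}t_n\Big\}\le T(\mathcal K)\le\max_{n\in\mathcal K}\tau_n+\sum_{n\in\mathcal K}t_n.\tag{8}$$

We work with the exact expectation $\bar T(\mathcal P)=\mathbb E\,T(\mathcal K)$.

### B. Problem Formulation

Minimizing the worst-case expected training time is the problem

$$\textbf{P1:}\quad\inf_{\mathcal P}\ R_\xi(\mathcal P)\,\bar T(\mathcal P).$$

By Remark 1, its value is $(1+O(\xi))\,2L\Delta/\xi^2$ times that of

$$\textbf{P2:}\quad\inf_{\mathcal P}\ C(\mathcal P),\qquad C(\mathcal P)=V(\mathcal P)\,\bar T(\mathcal P).$$

The same holds when both problems are restricted to independent designs. We define the *price of independence* of a network as

$$\mathrm{PoI}=\frac{\inf_{\mathbf q}C(\mathbf q)}{\inf_{\mathcal P}C(\mathcal P)}.\tag{9}$$

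It is the limit, as $\xi\to0$, of the ratio between the two optimal training times. The denominator is positive, because $\omega_1\pi_1\ge1$ gives $C(\mathcal P)\ge a_1^2\sigma_1^2t_1$.

## V. The Price of Independent Sampling

In this section, we first associate an independent design with every design. We then bound its round time, and finally show that the bound is sharp.

### A. Matching the Variance

**Lemma 2.** For every design $\mathcal P$ there is $\mathbf d\ge0$ such that

$$\Sigma\preceq\operatorname{diag}(\mathbf d),\qquad V(\mathcal P)=\sum_na_n^2(G_n^2d_n+\sigma_n^2\omega_n).\tag{10}$$

The independent design defined by

$$\frac1{q_n}=\frac{G_n^2(1+d_n)+\sigma_n^2\omega_n}{G_n^2+\sigma_n^2}\tag{11}$$

has $V(\mathbf q)=V(\mathcal P)$ and satisfies

$$q_n\le\pi_n,\qquad q_n(1+d_n+\rho\omega_n)\le\kappa.\tag{12}$$

*Proof:* In terms of the Gram matrix $\Gamma$ of the vectors $a_ny_n$, the first term of (4) is

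$$\max\{\langle\Sigma,\Gamma\rangle:\ \Gamma\succeq0,\ \Gamma_{nn}\le a_n^2G_n^2\}.$$

Its dual minimizes $\sum_na_n^2G_n^2d_n$ subject to $\operatorname{diag}(\mathbf d)\succeq\Sigma$. Both programs are strictly feasible, so semidefinite duality gives (10). Substituting (11) into (5) gives $V(\mathbf q)=V(\mathcal P)$.

The diagonal of (10) gives $1+d_n\ge\omega_n$. Moreover, $1/q_n$ is an average of $1+d_n$ and $\omega_n$, with weight $1/\kappa_n\ge1/\kappa$ on the former. Hence $1/q_n\ge\omega_n\ge1/\pi_n$ and $\kappa/q_n\ge1+d_n+\rho\omega_n$. ∎

### B. Bounding the Expected Round Time

**Theorem 2.** For every network and design $\mathcal P$, the independent design (11) satisfies

$$\bar T(\mathbf q)\le\min\{\kappa+4/3,\,N\}\,\bar T(\mathcal P).$$

If $\kappa\ge5$, it also satisfies

$$\bar T(\mathbf q)\le\kappa\,\bar T(\mathcal P).$$

Since $V(\mathbf q)=V(\mathcal P)$, the same factors bound $\mathrm{PoI}$.

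*Proof:* Let $\mathcal K'$ be the independent sample. By (8) and (12), $\bar T(\mathbf q)\le\sum_n\pi_n(\tau_n+t_n)\le N\bar T(\mathcal P)$.

Next, we claim that every nonempty $U\subseteq\mathcal N$ satisfies

$$\Pr(\mathcal K'\cap U\ne\emptyset)\le(\kappa+1/3)\Pr(\mathcal K\cap U\ne\emptyset).\tag{13}$$

If $q_n=1$ for some $n\in U$, both probabilities are one. Otherwise, put $\lambda_n=q_n/(1-q_n)$, $\lambda=\sum_{n\in U}\lambda_n$ and $Y=\sum_{n\in U}\lambda_nw_n$. From (12) and $\omega_n\ge1$ we get $\lambda_nd_n\le\kappa$. Thus $\mathbb EY=\lambda$ and, by (10), $\operatorname{Var}Y\le\kappa\lambda$. It follows that

$$\Pr(\mathcal K\cap U\ne\emptyset)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\lambda}{\kappa+\lambda}.$$

On the other hand,

$$\Pr(\mathcal K'\cap U\ne\emptyset)=1-\prod_{n\in U}(1+\lambda_n)^{-1}\le1-e^{-\lambda}.$$

The power series of $(3-\lambda)e^\lambda$ gives

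$$(3-\lambda)e^\lambda\le3+2\lambda+\lambda^2/2-\lambda^4/24\le3+3\lambda.$$

Equivalently, $(1-e^{-\lambda})(1+\lambda)\le4\lambda/3$. Adding $\rho(1-e^{-\lambda})\le\rho\lambda$ proves (13).

Apply (13) to $U=\{n:\tau_n>s\}$ and integrate over $s$. This gives $\mathbb E\max_{\mathcal K'}\tau_n\le(\kappa+1/3)\bar T(\mathcal P)$. Also, $\sum_nq_nt_n\le\sum_n\pi_nt_n\le\bar T(\mathcal P)$. By (8), the factor $\kappa+4/3$ follows.

This argument charges $\bar T(\mathcal P)$ once for computation and again for communication, because a correlated design might hide its uploads inside long straggler rounds. The sharp bound shows that hiding uploads correlates their weights with the round length, which (10) limits. The complete proof for $\kappa\ge5$ is in Appendix B. ∎

### C. Matching Lower Bounds

**Theorem 3.** Suppose that all clients have the same $G_n=G$ and $\sigma_n=\sigma$.

1. For $\kappa>1$ and $N\ge2$, the supremum of $\mathrm{PoI}$ over $N$-client networks is at least $\kappa(N-1)/(N+\kappa-2)$.
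2. If $a_n=1/N$ for all $n$, then $\mathrm{PoI}\le4\sqrt N+2$. For $\kappa\ge2$ and $N\ge4$, the supremum over these balanced networks is at least $\kappa m/(m+\kappa-1)$, where $m=\lfloor\sqrt N/2\rfloor$.

*Proof:* Scale so that $G=1$ and $\sigma^2=\rho$.

*Lower bounds.* Take $m$ slow clients, each with $\tau_n=1$ and $a_n=\alpha$. The remaining clients are fast, with $\tau_n=0$, and every client has $t_n=\delta$. Suppose that

$$V_f:=\rho\sum_{n\text{ fast}}a_n^2\ \ge\ \alpha^2(\kappa m^2+m).\tag{14}$$

For any independent design, let $Q=\sum_{n\text{ slow}}q_n$. By (5), Cauchy–Schwarz and (14),

$$V(\mathbf q)\ge V_f+\alpha^2(\kappa m^2/Q-m)\ge\kappa\alpha^2m^2(1+1/Q).$$

Since $\bar T(\mathbf q)\ge1-e^{-Q}\ge Q/(1+Q)$, every independent design has $C(\mathbf q)\ge\kappa\alpha^2m^2$.

Now let $\mathcal P$ always include the fast clients with weight one. With probability $p=\sqrt\delta$, it also includes all slow clients with weight $1/p$. Then

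$$C(\mathcal P)\le\Big(V_f+\frac{\alpha^2(m^2+\rho m)}p\Big)(p+N\delta),$$

and the right side tends to $\alpha^2(m^2+\rho m)$ as $\delta\to0$. The supremum of $\mathrm{PoI}$ is therefore at least $\kappa m/(m+\rho)$.

For part 1, take $m=N-1$ and $\alpha$ small enough for (14). For part 2, we have $\alpha=1/N$, and (14) follows from $\rho\ge1$ and $N\ge2m^2+2m$.

*Upper bound for balanced networks.* Fix $\mathcal P$, and put $V_0=\rho/N$ and $c=V(\mathcal P)/V_0\ge1$. Choose

$$q_n=\frac c{c+\omega_n-1}\le c\,\pi_n.$$

By (10), $V(\mathcal P)\ge\kappa N^{-2}\sum_n(\omega_n-1)$. Hence (5) gives

$$V(\mathbf q)=V_0+\frac{\kappa}{cN^2}\sum_n(\omega_n-1)\le2V_0.$$

Let $U$ contain the $j=\lceil\sqrt N\rceil$ clients with the largest $\tau_n$, and put $\tau^*=\min_{U}\tau_n$. At most $j-1$ clients have $\tau_n>\tau^*$, so

$$\bar T(\mathbf q)\le\tau^*+\sum_{\tau_n>\tau^*}q_n\tau_n+\sum_nq_nt_n\le\tau^*+cj\,\bar T(\mathcal P).$$

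For each $n\in U$ we have $\omega_n\bar T(\mathcal P)\ge\omega_n\pi_n\tau^*\ge\tau^*$. The second term of (4) then gives $C(\mathcal P)\ge V_0\tau^*j/N$. Therefore

$$C(\mathbf q)\le2(N/j+j)\,C(\mathcal P)\le(4\sqrt N+2)\,C(\mathcal P).\qquad∎$$

Theorems 2 and 3 yield two insights.

1) **Insights for sketch sizes.** The supremum of $\mathrm{PoI}$ over all networks is exactly $\kappa$ for $\kappa\ge5$, and lies in $[\kappa,\kappa+4/3]$ for every $\kappa>1$. At the noise level $\sigma_n^2=(\gamma/k_n-1)G_n^2$ of sketching alone, this reads

$$\sup\mathrm{PoI}=\max_n\frac{\gamma}{k_n}\qquad\text{whenever }\min_nk_n\le\gamma/5.$$

The worst-case slowdown is thus the compression ratio itself.

2) **Insights for network size.** The worst price with $N$ clients is $\Theta(\min\{\kappa,N\})$. For the balanced networks of Theorem 3, it is $\Theta(\min\{\kappa,\sqrt N\})$. For example, with $N=50$ equal clients and $\kappa=8$, condition (14) allows $m=6$, so the worst price is at least $48/13\approx3.7$.

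**Remark 2 (Source of the loss).** Slow clients that are sampled together average their independent sketching errors while paying for a single delay. Independent sampling cannot make them both rare and simultaneous.

**Remark 3 (About the regularizer).** If $F_0=0$, the client gradients at a stationary point satisfy $\sum_na_n\nabla F_n=0$. One may then wish to add the constraint $\sum_na_ny_n=0$ to (4). Appendix C shows that, for common $G,\sigma$ and $\kappa\ge2$, the supremum of the resulting ratio (9) lies in $[\kappa,2\kappa+6]$. The linear dependence on $\kappa$ thus persists, although we claim the exact constant only for (4).

## VI. Optimization of Correlated Sampling

In this section, we show that little coordination is needed to remove the dependence on $\kappa$. The server broadcasts a random nominal deadline, and the clients sample themselves independently given that deadline.

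Fix $\epsilon>0$. Let $D_j=(1+\epsilon)^j\min_n(\tau_n+t_n)$ for $j=0,\dots,J$, where $J$ is the first index with $D_J\ge T(\mathcal N)$. Client $n$ is *eligible* for $j$ if $\tau_n+t_n\le D_j$. In that case, put $x_{nj}=t_n/(D_j-\tau_n)\le1$.

Let $P_j$ be the probability of deadline $j$. Let $\pi_{nj}$ be the probability that $j$ is drawn and $n$ participates, and let $\nu_{nj}$ be the contribution of this event to $\mathbb Ew_n$. Both are zero for ineligible pairs. For a time budget $M$, consider

$$
\begin{aligned}
\textbf{P3:}\quad\min_{P,\pi,\nu,\mathbf d}\ &\sum_na_n^2\Big[G_n^2(d_n-1)+(G_n^2+\sigma_n^2)\sum_j\frac{\nu_{nj}^2}{\pi_{nj}}\Big]\\
\text{s.t.}\ \ &\sum_jP_j=1,\quad\sum_j\nu_{nj}=1,\quad0\le\pi_{nj}\le P_j,\\
&\sum_nx_{nj}\pi_{nj}\le P_j,\quad\sum_jP_jD_j\le(1+\epsilon)M,\\
&\sum_j\boldsymbol\nu_j\boldsymbol\nu_j^T/P_j\preceq\mathbf 1\mathbf 1^T+\operatorname{diag}(\mathbf d).
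\end{aligned}
$$

Here $\boldsymbol\nu_j=(\nu_{nj})_n$. A term with zero denominator must have zero numerator and counts as zero. By Schur complements, **P3** is a semidefinite program of size polynomial in $N$ and $J$.

> **Algorithm 1: Federated LoRA with Conditionally Independent Sampling**
>
> 1. Solve **P3** for each $M\in\{D_0,\dots,D_J\}$. Keep the feasible solution that minimizes $M$ times the optimal value.
> 2. In each round, broadcast an index $j$ drawn with probability $P_j$.
> 3. Each client joins independently with probability $\pi_{nj}/P_j$ and receives weight $\nu_{nj}/\pi_{nj}$.
> 4. Allocate bandwidth by (7), wait for all participants, and update by (3).

**Theorem 4.** The design $\hat{\mathcal P}$ of Algorithm 1 satisfies

$$C(\hat{\mathcal P})\le(1+\epsilon)^2\Big(1+\frac1e\Big)\Big(1+\frac1{\min_n\kappa_n}\Big)\inf_{\mathcal P}C(\mathcal P).$$

For small $\epsilon$, this factor is below $2.74$.

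*Proof:* We first bound the cost of a feasible solution. Its weights have mean one and second moments $\hat\omega_n=\sum_j\nu_{nj}^2/\pi_{nj}$. By the last constraint, the covariance of $\mathbb E[\mathbf w\mid j]$ is at most $\operatorname{diag}(\mathbf d)$. The expected conditional covariance is diagonal, with entries at most $\hat\omega_n-1$. Hence $V(\hat{\mathcal P})$ is at most the objective of **P3**.

Given $j$, put $Z=\sum_{n\in\mathcal K}x_{nj}$, whose mean $\mu$ is at most one. Equation (7) gives $T(\mathcal K)\le D_j\max\{1,Z\}$. Since $(1-Z)_+\le\prod_{n\in\mathcal K}(1-x_{nj})$, conditional independence gives

$$\mathbb E[\max\{1,Z\}\mid j]\le\mu+e^{-\mu}\le1+1/e.$$

Thus $\bar T(\hat{\mathcal P})\le(1+1/e)(1+\epsilon)M$.

Now take any design $\mathcal P$, and let $p=\Pr(\mathcal K\ne\emptyset)$. Condition on $\mathcal K\ne\emptyset$ and multiply the weights by $p$. The new design has covariance at most $p\Sigma$, second moments $p\omega_n$ and mean time $\bar T/p$, so its cost is no larger. We may therefore assume that $\mathcal K$ is never empty. Then some grid value $M$ lies in $[\bar T(\mathcal P),(1+\epsilon)\bar T(\mathcal P)]$.

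Let $E_j$ be the event that $D_j$ is the first deadline at least $T(\mathcal K)$. Set $P_j=\Pr(E_j)$, $\pi_{nj}=\Pr(E_j,\,n\in\mathcal K)$ and $\nu_{nj}=\mathbb E[w_n\mathbf 1_{E_j}]$, and take $\mathbf d$ from Lemma 2. The bandwidth and time constraints follow from (7) and the grid spacing. The matrix constraint follows from conditional Jensen's inequality.

Cauchy–Schwarz gives $\hat\omega_n\le\omega_n$, so the objective is at most $V(\mathcal P)+\sum_na_n^2G_n^2(\omega_n-1)$. By (10) and $d_n\ge\omega_n-1$, the added sum is at most $V(\mathcal P)/\min_n\kappa_n$. Multiplying the variance and time bounds proves the claim. ∎

## VII. Conclusion

In this paper, we determined how much wall-clock time independent client sampling can lose in sketched federated LoRA. The worst-case factor is exactly $\kappa$ for $\kappa\ge5$, and it equals the compression ratio at the noise level of sketching alone. Independence is therefore nearly optimal for accurate gradients but can be costly for small sketches. One shared random number per round restores a constant factor. For $1<\kappa<5$, we determined the price only up to an additive $4/3$. Its exact value in that range, and the effect of multiple local steps, remain open.

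## References

[1] Y. Hou, J. Geng, B. Li, X. Tao, J. Wang, X. Xu, and B. Luo, "Adaptive federated LoRA in heterogeneous wireless networks with independent sampling," arXiv:2505.23555, 2025.

[2] E. J. Hu et al., "LoRA: Low-rank adaptation of large language models," *ICLR*, 2022.

[3] W. Fang et al., "Federated sketching LoRA," arXiv:2501.19389, 2025.

[4] S. Horváth and P. Richtárik, "Nonconvex variance reduced optimization with arbitrary sampling," *ICML*, 2019.

[5] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723.

[6] D. Zeng et al., "Enhanced federated optimization: Adaptive unbiased client sampling with reduced variance," arXiv:2310.02698.

[7] P. M. Aronow and P. Lopatto, "Minimax unbiased estimation for finite populations with bounded outcomes," arXiv:2605.20572, 2026.

[8] B. Luo et al., "Adaptive heterogeneous client sampling for federated learning over wireless networks," arXiv:2404.13804, 2024.

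[9] H. Vardhan, X. Yu, T. Rosing, and A. Mazumdar, "Client selection in federated learning with data heterogeneity and network latencies," arXiv:2504.01921, 2025.

[10] J. Geng, Y. Hou, X. Tao, J. Wang, and B. Luo, "Adaptive federated learning in heterogeneous wireless networks with independent sampling," arXiv:2402.10097, 2024.

[11] Z. Chai et al., "TiFL: A tier-based federated learning system," arXiv:2001.09249, 2020.

[12] T. Nishio and R. Yonetani, "Client selection for federated learning with heterogeneous resources in mobile edge," *IEEE ICC*, 2019.

[13] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[14] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Correlation robust stochastic optimization," *SODA*, 2010.

[15] I. Caragiannis, N. Gravin, P. Lu, and Z. Wang, "Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching," *WINE*, 2021.

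[16] Y. Fraboni et al., "A general theory for client sampling in federated learning," arXiv:2107.12211.

[17] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optimization*, 2013.

[18] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020.

## Appendix A: Proof of Theorem 1

Write $V=V(\mathcal P)$ and $\mathcal E=\frac1R\sum_{r<R}\mathbb E\|\nabla F(\mathbf X^r)\|^2$.

*Upper bound.* The direction in (3) is unbiased and has variance at most $V$. Smoothness and telescoping give

$$\eta(1-L\eta/2)\,\mathcal E\le\Delta/R+L\eta^2V/2.$$

Take $\eta=\xi/(L(V+\xi))$ and $R\ge2L\Delta(V+\xi)/\xi^2$. Then $\Delta/R\le\eta\xi/2$ and $L\eta V=\xi(1-L\eta)$. The right side is therefore at most $\eta\xi(1-L\eta/2)$, so $\mathcal E\le\xi$.

*Lower bound.* Fix $\eta$ and $R$, and put

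$$\theta=L\eta,\qquad Y=\min\{\theta V/2,\,2\xi\},\qquad\beta^2=\frac{L\Delta-\xi}{\theta R+1/2},\quad\beta>0.$$

Let $f(x)=Lx^2/2$ for $|x|\le\beta/L$, and $f(x)=\beta|x|-\beta^2/(2L)$ otherwise. On $(x,z)\in\mathbb R\times\mathbb R^N$, define

$$F=f(x)+\tfrac L2\|z\|^2,\qquad F_n=\langle y_n,z\rangle,\qquad F_0=F-\sum_na_nF_n,$$

where the $y_n$ attain the maximum in (4). Let $g_n$ be $y_n$ plus independent centered noise of variance $\sigma_n^2$ in the $z$ coordinates. Start from $x^0=\beta/L+\eta\beta R$ and $\|z^0\|^2=Y/L^2$. Then $f(x^0)=\Delta-\xi/L$ and $\frac L2\|z^0\|^2\le\xi/L$, so all assumptions hold.

The $x$ coordinate is deterministic and has derivative $\beta$ for all $R$ rounds. The quantities $Y_r=L^2\,\mathbb E\|z^r\|^2$ satisfy

$$Y_{r+1}=(1-\theta)^2Y_r+\theta^2V.$$

Since $Y_0=Y$ and $\theta V\ge2Y$, induction gives $Y_r\ge Y$. Thus $\mathcal E\ge\beta^2+Y$.

If $\mathcal E\le\xi$, then $Y=\theta V/2$ and $\beta^2\le\xi$. The latter gives $\theta R\beta^2\ge L\Delta-3\xi/2$. Hence

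$$\xi^2\ge4\beta^2Y=2\theta\beta^2V\ge(2L\Delta-3\xi)V/R.\qquad∎$$

## Appendix B: Proof of the Sharp Bound in Theorem 2

Let $T=T(\mathcal K)$ be the round time under $\mathcal P$, which takes finitely many values. Put

$$u(s)=\Pr(T\le s),\qquad p(s)=1-u(s),\qquad s_0=\min\{s\ge0:u(s)\ge1/2\},$$

$$b(s)=u(s)\mathbf 1\{s\ge s_0\},\qquad A(s)=\int_0^sb^2.$$

The function $A$ is continuous, nondecreasing and unbounded, and $A(s)\le s$. We must show that $\bar T(\mathbf q)\le\kappa\int_0^\infty p$.

*Step 1: Linearizing the computation time.* Fix $s\ge s_0$. By (12), every client with $\tau_n>s$ has $q_n\le\pi_n\le p$. The expression

$$1-\prod_{\tau_n>s}(1-q_n)-u^2\sum_{\tau_n>s}q_n$$

is affine in each $q_n$, so its maximum over $q_n\in[0,p]$ is attained at a vertex. At a vertex with $j$ coordinates equal to $p$, its value is $1-u^j-jpu^2$. Passing from $j$ to $j+1$ adds $p(u^j-u^2)$. The value is therefore at most that at $j=2$, which is $p^2(1+2u)$.

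For $s<s_0$, bound $\Pr(\max_{\mathcal K'}\tau_n>s)$ by one. Integrating over $s$ and using (8) gives

$$\bar T(\mathbf q)\le s_0+\int_{s_0}^\infty p^2(1+2u)\,ds+\sum_nq_nv_n,\qquad v_n:=A(\tau_n)+t_n.\tag{15}$$

*Step 2: Splitting each client's cost.* Choose $\ell_n$ with $A(\ell_n)=v_n$, and define

$$\varphi_n=\frac1{\sqrt{v_n}}\int_0^{\ell_n}b(s)\mathbf 1\{T\le s\}\,ds,\qquad c_n(s)=\operatorname{Cov}(w_n,\mathbf 1\{T\le s\}).$$

Since $bu=b^2$ and $\mathbb Ew_n=1$,

$$\sqrt{v_n}=\mathbb E\varphi_n=\mathbb E[w_n\varphi_n]-\operatorname{Cov}(w_n,\varphi_n).$$

Cauchy–Schwarz bounds the two terms by

$$(\mathbb E[w_n\varphi_n])^2\le\omega_n\,\mathbb E[\mathbf 1\{n\in\mathcal K\}\varphi_n^2],\qquad\operatorname{Cov}(w_n,\varphi_n)^2\le\int_{s_0}^\infty c_n^2\,ds.$$

We now use $(y+z)^2\le(d_n+\rho\omega_n)\big(y^2/d_n+z^2/(\rho\omega_n)\big)$ and (12) to obtain

$$q_nv_n\le\kappa\int_{s_0}^\infty\frac{c_n^2}{d_n}\,ds+\frac\kappa\rho\,\mathbb E[\mathbf 1\{n\in\mathcal K\}\varphi_n^2].\tag{16}$$

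If $d_n=0$, then $c_n=0$, and all terms with denominator $d_n$ are omitted.

*Step 3: Summing the covariance terms.* Fix $s$, and put $B=\sum_nc_n^2/d_n$ and $Y=\sum_n(c_n/d_n)w_n$. Then $\operatorname{Cov}(Y,\mathbf 1\{T\le s\})=B$, while (10) gives $\operatorname{Var}Y\le B$. Hence $B^2\le B\,pu$, that is,

$$\sum_nc_n(s)^2/d_n\le p(s)u(s).\tag{17}$$

*Step 4: Summing the bandwidth terms.* Fix a nonempty realization $\mathcal K$, and put $\hat u=\max\{u(T),1/2\}$. For $s\ge T$ we have $b(s)\le b(s)^2/\hat u$. Therefore

$$\varphi_n^2\le\frac{h(v_n)}{\hat u^2},\qquad h(v):=\frac{(v-A(T))_+^2}{v},\quad h(0):=0.$$

The function $h$ is convex and nondecreasing, and it vanishes at $A(T)$.

By (7), the shares $x_n=t_n/(T-\tau_n)$, $n\in\mathcal K$, sum to one. Since $A(\tau_n)\le\tau_n$ and $A(\tau_n)\le A(T)$,

$$v_n=A(\tau_n)+x_n(T-\tau_n)\le(1-x_n)A(T)+x_nT.$$

Thus $h(v_n)\le x_nh(T)$. Summing over $\mathcal K$ and applying Cauchy–Schwarz gives

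$$\sum_{n\in\mathcal K}\varphi_n^2\le\frac{(T-A(T))^2}{\hat u^2\,T}\le\frac1{\hat u^2}\int_0^T(1-b^2)^2\,ds.$$

Each value $z$ of $T$ occupies the quantile interval $(u(z^-),u(z)]$. Every $y$ in this interval satisfies $\max\{y,1/2\}\le\max\{u(z),1/2\}$. Consequently,

$$\mathbb E\big[\hat u^{-2}\mathbf 1\{T>s\}\big]\le\int_{u(s)}^1\frac{dy}{\max\{y,1/2\}^2}=\begin{cases}4p-1,&s<s_0,\\ p/u,&s\ge s_0.\end{cases}$$

Using $1-u^2=p(1+u)$, we conclude that

$$\mathbb E\sum_{n\in\mathcal K}\varphi_n^2\le\int_0^{s_0}(4p-1)\,ds+\int_{s_0}^\infty\frac{p^3(1+u)^2}{u}\,ds.\tag{18}$$

*Step 5: Comparing the integrands.* For $\kappa\ge5$ we have $\kappa/\rho\le5/4$. Combining (15)–(18) gives

$$\bar T(\mathbf q)\le\int_0^{s_0}\Big(5p-\frac14\Big)ds+\int_{s_0}^\infty\Big(\kappa pu+p^2\Big[1+2u+\frac{5p(1+u)^2}{4u}\Big]\Big)ds.$$

The first integrand is at most $\kappa p$. In the second integral, $u\in[1/2,1]$, so $(1+u)^2/u\le9/2$ and $p\le1/2$. The bracket is then at most

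$$3-2p+\frac{45}8p\le\frac{77}{16}<\kappa.$$

The second integrand is therefore at most $\kappa pu+\kappa p^2=\kappa p$. Hence $\bar T(\mathbf q)\le\kappa\,\bar T(\mathcal P)$. ∎

## Appendix C: Proof of the Bounds in Remark 3

Scale so that $G=1$, and let $V^0$ denote (4) with the constraint $\sum_na_ny_n=0$.

*Lower bound.* In a balanced network, there are unit vectors $y_n$ with zero sum. Hence $V^0(\mathbf q)=V(\mathbf q)$, while $V^0(\mathcal P)\le V(\mathcal P)$. The lower bound in part 2 of Theorem 3 therefore still holds, and it tends to $\kappa$ as $N\to\infty$.

*Upper bound.* Apply the duality argument of Lemma 2 on the subspace $\mathbf 1^\perp$. It gives $\mathbf d\ge0$ such that $z^T\Sigma z\le\sum_nd_nz_n^2$ for all $z\perp\mathbf 1$, and

$$V^0(\mathcal P)=\sum_na_n^2e_n,\qquad e_n:=d_n+\rho\omega_n.$$

Let client $o$ minimize $e_n$, and set $q_n=e_o/e_n$. Then $V^0(\mathbf q)\le\kappa V^0(\mathcal P)/e_o$ and $q_n\le e_o\pi_n/\rho$.

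For a nonempty set $U$ not containing $o$, put $Q=\sum_{n\in U}q_n$ and $Y=\sum_{n\in U}q_nw_n/Q$. The coefficients of $Y-w_o$ sum to zero, so $\mathbb E(Y-w_o)^2\le d_o+e_o/Q$. Hence

$$\mathbb EY^2\le\Big(1+\frac1\rho\Big)\big(\rho\omega_o+\mathbb E(Y-w_o)^2\big)\le\frac{\kappa e_o}\rho\Big(1+\frac1Q\Big).$$

Since $\mathbb EY=1$, we have $\Pr(\mathcal K\cap U\ne\emptyset)\ge1/\mathbb EY^2$. It follows that

$$\Pr(\mathcal K'\cap U\ne\emptyset)\le\min\{1,Q\}\le\frac{2\kappa e_o}\rho\Pr(\mathcal K\cap U\ne\emptyset).$$

The same comparison holds when $o\in U$, because $\pi_o\ge\rho/e_o$. Integrating as in Theorem 2 gives $\bar T(\mathbf q)\le(2\kappa+1)(e_o/\rho)\,\bar T(\mathcal P)$. The ratio of costs is therefore at most $\kappa(2\kappa+1)/\rho$, which is at most $2\kappa+6$ for $\kappa\ge2$. ∎
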